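# How Many Simulated Learning Curves Does Bayesian Optimal Stopping Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

BO-BOS (Dai et al., 2019) decides when to abandon a training run by solving a Bayesian optimal stopping problem. Its analysis assumes an exact solution, whereas its implementation fills a table of $N$ epochs by $M$ intervals using simulated learning curves. We determine how far this computation can be improved. Let $K\ge1$ be the ratio of the two error costs, and suppose that a full run costs no more than either error. We construct problems on which the backward induction algorithm of BO-BOS needs $\Omega(KMN/\varepsilon^2)$ independent curves to reach excess risk $\varepsilon$, although the summary statistic is sufficient and stochastically monotone in both time directions. For sufficient summaries with $M$ values, the minimax number is $\Theta(KM/\varepsilon^2)$, independently of $N$, and two small changes to the algorithm attain it. If the summary is also stochastically monotone in both directions, the minimax number is $K/\varepsilon^2$ up to logarithms, independently of $M$ as well. This last upper bound is information-theoretic.

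## 1. Introduction

Bayesian optimization (BO) of hyperparameters saves training epochs when unpromising runs are stopped early. BO-BOS (Dai et al., 2019) treats each run as a *Bayesian optimal stopping* (BOS) problem: a sequential test of whether the run will beat the incumbent. Its no-regret guarantee uses the Bayes-optimal test and lets the cost of wrongly abandoning a run grow.

The test that is actually used comes from *approximate backward induction* (ABI), adapted from Brockwell & Kadane (2003) and Müller et al. (2007). ABI simulates many learning curves, sorts them in each epoch by an interval of a summary statistic, and chooses a decision for every resulting cell. Dai et al. use 100,000 curves per BOS problem, with 100 intervals and usually 50 epochs. Their guarantee does not account for the simulation error. This raises the question of how many curves ABI needs, and how many any method needs.

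Existing bounds suggest that the answer should be proportional to the number of cells. Wu & Rus (2027) study stopping with finite sufficient summaries, under constraints and with a proposed answer that may change between stages. They obtain matching bounds proportional to the total number of cells over all stages. Jin et al. (2024) remove the dependence on the horizon for independent rewards, and show that it is linear for correlated rewards. For evaluating a fixed policy, Grünewälder & Obermayer (2011) and Cheikhi & Russo (2023) show how pooling trajectories improves on Monte Carlo averages.

We show that sequential testing is much cheaper than the cell count suggests, even for arbitrary time-varying Markov transitions, and that ABI misses this saving. Our contributions are as follows:

- We construct examples on which ABI pays for all $MN$ cells. Making decisions less often does not remove its suboptimality (Theorem 1).
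- For sufficient summaries, we find the minimax rate up to a constant factor. It depends on the number of cells in *one* epoch (Theorems 2 and 3).
- For ordered summaries, such as the posterior mean under a Gaussian process (GP), we find the minimax rate up to logarithms. It depends on neither dimension of the table (Theorems 2 and 4).

To our knowledge, Theorems 1, 3 and 4 are new. Theorem 2 uses standard testing arguments.

## 2. Background and Problem Formulation

### 2.1. Bayesian Optimal Stopping

Number the decision epochs $0,\dots,N$ and let $X_n$ be the summary statistic in epoch $n$. It is *$M$-valued* if $X_n\in\{1,\dots,M\}$. A pair $(n,x)$ is a *cell*. Let $\theta=1$ if the run is a *winner*, meaning that it finally beats the incumbent, and $\theta=0$ otherwise.

Decision $d_0$ trains for another epoch at cost $c$. The terminal decisions $d_1$ (declare a loser) and $d_2$ (declare a winner) have losses

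$$\ell_1(\theta)=K\theta,\qquad \ell_2(\theta)=1-\theta .$$

In the notation of Dai et al., $K=K_1/K_2$ and $c=c_{d_0}/K_2$. **Throughout, $K\ge1$ and $0\le c\le1/N$.**

A *table* $\pi$ assigns a decision to every cell, with no $d_0$ in epoch $N$. Its risk $R(\pi)$ is the expected training cost up to its first terminal decision, plus the expected loss of that decision. Its *excess risk* is $\mathcal E(\pi)\triangleq R(\pi)-\min_{\pi'}R(\pi')$.

An algorithm knows $K,c,M,N$, receives $P$ independent copies of $(X_0,\dots,X_N,\theta)$, and returns a table. It has no other access to their law.

### 2.2. Approximate Backward Induction

ABI (Dai et al., 2019, Algorithm 2) lets $\hat p_n(x)$ be the proportion of winners among the sample paths in cell $(n,x)$. Going backwards, it computes

$$\hat V_n(x)=\min\Big\{K\hat p_n(x),\ 1-\hat p_n(x),\ c+\operatorname*{avg}_{i:X_n^i=x}\hat V_{n+1}(X^i_{n+1})\Big\}\tag{1}$$

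and records a minimizing decision. The third term is absent in epoch $N$. Ties and empty cells may be treated arbitrarily.

We also allow a *stride* $\Delta\in\{1,\dots,N\}$. Decisions are then made only at the multiples of $\Delta$ and at $N$. These $H\triangleq\lceil N/\Delta\rceil+1$ epochs are called *looks*, and (1) runs from look to look with the corresponding training cost. The original algorithm has $\Delta=1$.

### 2.3. Assumptions on the Summary Statistic

**Assumption 1** (sufficient summary). *The sequence $(X_0,\dots,X_N,\theta)$ is a Markov chain, possibly with time-varying transitions.*

Under this assumption, the best table is Bayes-optimal among all rules based on the summaries.

**Assumption 2** (ordered summary). *Assumption 1 holds and the $X_n$ are real-valued. The laws of $X_{n+1}$ given $X_n=x$, of $X_n$ given $X_{n+1}=x$, and of $\theta$ given $X_N=x$ are stochastically non-decreasing in $x$.*

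For example, take any GP learning curve with Gaussian noise and let $X_n$ be the posterior mean of its final value. This process has independent Gaussian increments and satisfies Assumption 2. The running average used by Dai et al. need not satisfy either assumption, so we also consider arbitrary summaries.

## 3. Propagated Backward Induction

ABI estimates terminal losses by following each path to its end, but it estimates continuation losses by looking one step ahead. The two estimates have different noise, and the minimum in (1) exploits the difference. Algorithm 1 computes both from the same transitions.

> **Algorithm 1** Propagated Backward Induction
>
> 1. Keep only the looks of stride $\Delta$.
> 2. At the last look, let $\hat p$ be the proportion of winners in each cell.
> 3. At each earlier look, going backwards, let $\hat p$ of a cell be the average of $\hat p$ over the cells that its paths occupy at the next look.
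> 4. Apply (1) with this $\hat p$.

Algorithm 1 takes $O((P+M)H)$ operations. It exactly solves the *empirical chain*, whose initial law and transitions (between looks, and finally to $\theta$) are the sample frequencies. We write $\widehat{\mathbb E}$ for expectation under this chain and $\overline{\mathbb E}$ for the ordinary sample average.

## 4. Theoretical Analysis

Below, $C_0>0$ and $C$ denote absolute constants, and $C$ may change between occurrences. Our first result limits ABI on the most favorable of the three classes.

**Theorem 1.** *Let $M\ge4$, $N\ge16$ and $c=1/N$. For every $K$, $P$ and stride $\Delta$, there is an ordered $M$-valued law on which the output $\hat\pi$ of ABI satisfies*

$$\mathbb E[\mathcal E(\hat\pi)]\ge C_0\left(\min\Big\{1,\sqrt{\frac{KMN}{\Delta P}}\Big\}+\frac{\Delta-1}{N}\right).$$

For small $\varepsilon$, ABI therefore needs $\Omega(KMN/\varepsilon^2)$ paths. Even with the best stride it needs $\Omega(KM\min\{N,1/\varepsilon\}/\varepsilon^2)$, since the second term forces $\Delta\le1+\varepsilon N/C_0$. The next result applies to all algorithms.

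**Theorem 2.** *Let $M\ge4$, $N\ge16$ and $c=1/N$. Set $Q=MN$, $M$ or $1$ for the class of arbitrary, sufficient or ordered $M$-valued laws, respectively. Every algorithm satisfies*

$$\mathbb E[\mathcal E(\hat\pi)]\ge C_0\min\{1,\sqrt{KQ/P}\}$$

*on some law in the class. For $Q=MN$, this rate is attainable up to a constant.*

All the hard laws in Theorems 1 and 2 arise from noise-free increasing learning curves in $[0,1]$, summarized by their running average with an epoch-dependent partition (Appendix B.3). The other two rates are matched as follows.

**Theorem 3.** *For every sufficient $M$-valued law and every stride, Algorithm 1 satisfies*

$$\mathbb E[\mathcal E(\hat\pi)]\le7\sqrt{\frac{KM}P}+127\,\frac{KMH}P+c(\Delta-1).$$

*If $P\ge KM$ and $\Delta=\lceil N\sqrt{KM/P}\rceil$, this is at most $C\sqrt{KM/P}$.*

The number of looks enters only the term of order $1/P$. A uniform convergence bound would place it under the square root and give the rate $(KM/P)^{1/3}$ for large $N$, which Theorem 1 shows that ABI cannot beat.

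**Theorem 4.** *For $P\ge2$, there is an algorithm that satisfies*

$$\mathbb E[\mathcal E(\hat\pi)]\le C\sqrt{K(\log P)^3/P}$$

*on every ordered law, whether discrete or continuous. Its table has at most two thresholds per epoch.*

The resulting worst-case numbers of paths for small excess risk $\varepsilon$ are:

| $M$-valued summary | Best possible | ABI with $\Delta=1$ |
|---|---|---|
| Arbitrary | $\Theta(KMN/\varepsilon^2)$ | $\Omega(KMN/\varepsilon^2)$ |
| Sufficient | $\Theta(KM/\varepsilon^2)$ | $\Omega(KMN/\varepsilon^2)$ |
| Ordered | $K/\varepsilon^2$, within a factor $O(\log^3(K/\varepsilon))$ | $\Omega(KMN/\varepsilon^2)$ |

The factor $K$ appears in every row. As BO-BOS raises $K_1$, the number of simulations must therefore grow at least proportionally to maintain a given worst-case accuracy.

## 5. Conclusion

The worst-case simulation budget of ABI can be reduced by a factor of order $N$ for sufficient summaries, and by the full table size $MN$, up to logarithms, for ordered ones.

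These results concern the BOS risk under independent forward simulation. They are not lower bounds on BO regret, on importance sampling, or on ABI under the particular GP kernel of Dai et al. We have not optimized the constants. We leave open whether the logarithms in Theorem 4 are necessary and whether its rate is attainable in polynomial time.

## A. Risk Decomposition

Suppose that Assumption 1 holds and fix a stride. Index the looks by $h=0,\dots,H-1$, write $X_h$ for the summary at look $h$, and put $X_H\triangleq\theta$. For $h<H-1$, let $c_h$ be the cost of reaching the next look, and put $c_{H-1}\triangleq1$. Thus $\sum_hc_h\le2$.

For $a\in\{1,2\}$, define the following functions of $X_h$, starting from $V_H=0$:

$$L_h^a=\mathbb E[\ell_a(\theta)|X_h],\qquad V_h=\min\{L_h^1,L_h^2,c_h+\mathbb E[V_{h+1}|X_h]\},$$

$$W_h^a=L_h^a-V_h\in[0,K],\qquad b_h=V_h-\mathbb E[V_{h+1}|X_h]\in[0,c_h].$$

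Here $b_h\ge0$ because each term in the minimum is at least $\mathbb E[V_{h+1}|X_h]$. Since $L^2_{H-1}\le1$, a terminal decision attains the minimum at the last look. The variables

$$D_h^a\triangleq W_{h+1}^a-W_h^a-b_h$$

are martingale differences.

For a table $\pi$ that stops only at looks, let $\tau$ be its stopping look and $d_\alpha$ its terminal decision. Define

$$r_\pi=\sum_{h<\tau}(c_h-b_h)+W_\tau^\alpha\in[0,K+1],\qquad g_\pi=\sum_{h=\tau}^{H-1}D_h^\alpha,\qquad\rho_\pi=\mathbb E[r_\pi].$$

The table $\pi^*$ that attains the minima defining $V_h$ has $r_{\pi^*}=0$. The first lemma identifies $\rho_\pi$ with the excess risk, up to the delay between looks.

**Lemma 1.** *On every path, the total loss of $\pi$ is*

$$\sum_{h<\tau}c_h+\ell_\alpha(\theta)=\sum_{h<H}b_h+r_\pi+g_\pi .\tag{2}$$

*Moreover, $\mathbb E[g_\pi]=0$ and $\rho_\pi\le\mathcal E(\pi)\le\rho_\pi+c(\Delta-1)$.*

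*Proof.* Equation 2 follows by telescoping, since $W^a_H=\ell_a(\theta)$. The event $\{\tau\le h,\alpha=a\}$ is known at look $h$, so $\mathbb E[g_\pi]=0$. Hence $R(\pi)=R(\pi^*)+\rho_\pi$.

By the Markov property, the same argument shows that $\pi^*$ is optimal among all rules that stop at looks, even those using the intermediate epochs. One such rule follows the best unrestricted table and postpones its decision to the next look. This adds at most $c(\Delta-1)$ to its risk. □

We also need a standard maximal inequality, which does not require Assumption 1.

**Lemma 2.** *Let $\Phi$ be a finite family of mean-zero functions of a path, with $|\phi|\le B$ and $\mathbb E[\phi^2]\le B\rho_\phi$. For $0<\gamma\le1$,*

$$\mathbb E\max_{\phi\in\Phi}\big(\overline{\mathbb E}[\phi]-\gamma\rho_\phi\big)\le\frac{B\log|\Phi|}{\gamma P}.$$

*Proof.* Let $s=\gamma/B$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb E[e^{s\phi}]\le e^{s\gamma\rho_\phi}$. Therefore $\mathbb E\exp(sP(\overline{\mathbb E}[\phi]-\gamma\rho_\phi))\le1$. Sum over $\Phi$ and apply Jensen's inequality. □

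## B. Proof of Theorems 1 and 2

### B.1. Proof of Theorem 2

Each construction has $T$ *types* of run. Type $j$ has a fixed probability of at most $1/T$ and an unknown sign $s_j$, with

$$\Pr(\theta=1\,|\,j)=\frac{1+s_j\zeta}{K+1},\qquad\zeta=\min\Big\{\frac12,\sqrt{\frac{KT}{32P}}\Big\}.$$

The type determines $X_0,\dots,X_{N-1}$, and $X_N=1+\theta$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the sample laws for $s_j=1$ and $s_j=-1$ have divergence at most $16P\zeta^2/(KT)\le1/2$. Under independent uniform signs, Pinsker's inequality shows that any guess of $s_j$ is wrong with probability at least $1/4$.

Say that a table guesses $s_j=-1$ if it takes $d_1$ on type $j$ before epoch $N$, and guesses $+1$ otherwise. On type $j$, the expected losses of $d_1$ and $d_2$ differ by $s_j\zeta$. Training until $N$ costs 1, which is at least the loss of $d_2$.

**Sufficient and ordered summaries.** Take $T=M$ or $T=1$, respectively. Draw $j$ uniformly and let $X_n=j$ for $n<N$. The best table decides at epoch 0, and each wrong guess adds at least $\zeta/T$ to the risk. The average excess risk is at least $\zeta/4$.

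**Arbitrary summaries.** We adapt the dilution idea of Jin et al. (2024). Here we also cap $\zeta$ at $1/4$ and give the last epoch a further role: to keep the comparison with $d_2$ valid after a delay, we first analyze the law in which $X_N=1$ reveals nothing. A table then guesses $-1$ exactly when its terminal decision on type $j$ is $d_1$.

Draw $t$ uniformly from $\{1,\dots,\lfloor N/8\rfloor\}$ and let $X_n=1$ for every $n\ne t$. With probability $1/2$ the run is *easy*: $\Pr(\theta=1)=1/(K+1)$ and $X_t=2+\theta$. Otherwise $X_t$ is uniform on $\{4,\dots,M\}$ and the type is $(t,X_t)$. Thus $T=(M-3)\lfloor N/8\rfloor$.

Compare any table with the one that takes the best terminal decision at epoch $t$, and condition on $t$. If the given table reaches $t$, it pays at least as much training cost and does no better on easy runs. If it stops before $t$, it saves at most $1/8$, while the easy runs add at least $\frac12\cdot\frac K{K+1}\ge\frac14$ to its risk. In both cases, every wrongly guessed type adds a conditional terminal loss of $\zeta$. The average excess risk is at least $\zeta/8$.

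**Attainability for $Q=MN$.** Let $\gamma=\sqrt{KMN/P}$. If $\gamma>1/2$, take $d_2$ at once, which has risk at most 1. Otherwise, minimize the average loss over the at most $3^{M(N+1)}$ tables. Apply Lemma 2 to $R(\pi)$ minus the loss, with $B=2K$ and $\rho_\phi=R(\pi)$. This gives $(1-\gamma)\mathbb E[R(\hat\pi)]\le\min_\pi R(\pi)+C\gamma$. Since $\min_\pi R(\pi)\le1$, the excess risk is $O(\gamma)$. □

### B.2. Proof of Theorem 1

**The delay term.** Let $\Pr(\theta=1)=1/(K+1)$, $X_0=1$ and $X_n=1+\theta$ for $n\ge1$. The optimal risk is at most $1/N$, whereas stride $\Delta$ incurs at least $\min\{1/2,\Delta/N\}$. The difference is at least $(\Delta-1)/(4N)$.

This proves the theorem when $\Delta>N/8$. For $\Delta\le N/8$, it remains to obtain the first term on another law. If $P<3\cdot10^{10}K$, the ordered case of Theorem 2 does so.

Otherwise, choose integers $3\le m\le M$ and $1\le G\le N/(8\Delta)$ that maximize $mG$ subject to

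$$\zeta\triangleq\sqrt{KmG/P}\le10^{-5}.$$

Increasing either integer by one at most doubles $mG$. Hence $\zeta$ is at least a constant times $\min\{1,\sqrt{KMN/(\Delta P)}\}$, and it suffices to prove an excess risk of order $\zeta$.

**The construction.** Put $c'=\Delta/N$ and $q=10^{-5}/(mG)$. Let $\Pr(\theta=1)=1/(2K)$. Every run starts *open*, and $p_h$ denotes the probability that a run open at look $h$ is a winner. For $h<G$, an open winner is *announced* at look $h+1$ with probability $\lambda_h/p_h$, where

$$\lambda_h=c'/K\quad(h<G-1),\qquad\lambda_{G-1}=(c'+\zeta)/K.$$

Since $p_{h+1}=(p_h-\lambda_h)/(1-\lambda_h)$ and $K\sum_h\lambda_h\le1/4$, we have $Kp_h\in[1/4,1/2]$. In particular, these probabilities are valid.

Announced runs have summary $m$. At each look $h<G$, an open run displays a fresh independent label, equal to each of $2,\dots,m-1$ with probability $q$ and to 1 otherwise. The $(m-2)G$ cells with labels $2,\dots,m-1$ are called *rare*. At all other epochs before $N$, open runs display 1. Finally, $X_N=1+(m-1)\theta$.

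This law is Markov. In each time direction, all labels below $m$ have the same transition law, and the transition law from $m$ dominates it. The law is therefore ordered.

At look $G$, the next information costs at least $7/8$, so $d_1$ is optimal for an open run and $W^1_G=0$. For open runs at earlier looks, the definition of $V_h$ gives

$$W_h^1=K\lambda_h-c'+(1-\lambda_h)W_{h+1}^1\in[7\zeta/8,\zeta],\qquad W_h^2\ge W_h^1.\tag{3}$$

Every stop in a rare cell is thus a mistake of size at least $7\zeta/8$. The next lemma shows that the values computed by ABI are accurate on average.

**Lemma 3.** *For $h\le G$, we have $\mathbb E\sum_{i=1}^P|\hat V_h-V_h|(X_h^i)\le P\zeta$.*

*Proof.* Announced cells have $\hat V=V=0$. Consider an open cell $v$ at look $h\le G$ containing $n_v>0$ paths. Put $t_v=K|\hat p(v)-p_h|$. For $h<G$, put

$$\xi_v=\sum_{i\in v}\big(V_{h+1}(X^i_{h+1})-\mathbb E[V_{h+1}|v]\big).$$

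Set $t_v$ and $\xi_v$ to zero wherever they have not been defined.

The open paths stay together from look $G$ until the final look, so $|\hat V-V|(v)\le t_v$ at look $G$. At earlier looks, (1) gives

$$|\hat V-V|(v)\le\max\Big\{t_v,\ \frac{|\xi_v|}{n_v}+\operatorname*{avg}_{i\in v}|\hat V_{h+1}-V_{h+1}|(X^i_{h+1})\Big\}.$$

Iterating bounds the error by the conditional expectation, under the empirical chain, of the largest subsequent $t_v$ plus the sum of the subsequent $|\xi_v|/n_v$ (both including the current cell). That chain visits $v$ with probability $n_v/P$. Therefore

$$\frac1P\sum_i|\hat V_h-V_h|(X^i_h)\le\Big(\frac1P\sum_vn_vt_v^2\Big)^{1/2}+\frac1P\sum_v|\xi_v|.$$

There are at most $mG$ open cells up to look $G$, and $\mathbb E[n_vt_v^2]\le K^2p_h\le K/2$. Also, $V_{h+1}$ is zero on announcement and a constant at most $1/2$ otherwise. Thus $\sum_v\mathbb E[\xi_v^2]\le P\sum_h\lambda_h/4\le P/16$. By Cauchy–Schwarz, the right side has expectation at most $(1/\sqrt2+1/4)\zeta\le\zeta$. □

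Within a rare cell, the noise in $\hat p$ is much larger than this average error.

**Lemma 4.** *ABI stops in each rare cell with probability at least $1/10$.*

*Proof.* Fix a rare cell $v$ at look $h$ and put $\nu=Pq$, so that $K=10^5\nu\zeta^2$. Let $Y=K\theta-c'-V_{h+1}(X_{h+1})$.

Given $v$, the variable $Y$ has mean $W_h^1$ and differs from it by at most $2K$. Its conditional means for winners and losers differ by at least $K$, so its variance is at least $K^2p_h(1-p_h)\ge K/8$.

A path visits $v$ with probability at least $7q/8$. Hence $S=\sum_{i\in v}(Y^i-W_h^1)$ is a sum of $P$ i.i.d. centered variables, with standard deviation $s\ge\sqrt{\nu K/10}=100\nu\zeta$. The Berry–Esseen inequality yields

$$\Pr(S\le-s)\ge0.158-2K/s\ge0.138.$$

Next, let $Z=n_vW_h^1+\sum_{i\in v}|\hat V_{h+1}-V_{h+1}|(X_{h+1}^i)$. The fresh labels at look $h$ are independent of all the data that determine $\hat V_{h+1}(X^i_{h+1})$. Equation 3 and Lemma 3 therefore give $\mathbb E[Z]\le\nu\zeta+qP\zeta=2\nu\zeta$. By Markov's inequality, $\Pr(Z\ge s)\le0.02$.

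When $S\le-s$ and $Z<s$, we have $\sum_{i\in v}(K\theta^i-c'-\hat V_{h+1}(X_{h+1}^i))<0$. The cell is then nonempty, and (1) strictly prefers $d_1$ to $d_0$. □

Suppose that a table stops in $k$ rare cells, and note that $qk\le1$. A new run remains open through look $G-1$ with probability at least $7/8$, independently of its labels. It is therefore stopped while open before look $G$ with probability at least $\frac78(1-e^{-qk})\ge\frac7{16}qk$.

By Lemma 1 and (3), the excess risk is at least $\zeta qk/3$. Lemma 4 gives $\mathbb E[k]\ge(m-2)G/10$, so $\mathbb E[\mathcal E(\hat\pi)]\ge10^{-5}\zeta/90$. This proves Theorem 1. □

### B.3. Realization by Monotone Learning Curves

Let $\epsilon=1/(4N)$. For $0\le n<N$, define

$$S_n=\epsilon(n+1)+\frac{\epsilon X_n}{2MN},\qquad y_n=(n+1)S_n-nS_{n-1},$$

and let $y_N=(1+\theta)/2$. For $n<N$, we have $|y_n-\epsilon(2n+1)|\le\epsilon/2$. The curve $y$ is thus increasing in $[0,1]$, and it beats the incumbent $3/4$ exactly when $\theta=1$.

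Its running average in epoch $n<N$ is $S_n$, from which $M$ intervals recover $X_n$. Since $NS_{N-1}$ varies by less than $1/2$, two intervals recover $\theta$ in epoch $N$. For the construction with $X_N=1$, let one interval contain all the final averages.

## C. Proof of Theorem 3

The main task is to control $\widehat{\mathbb E}[g_\pi]$ for all tables at once. We cut paths at randomly chosen cells and treat the first piece after stopping separately from the later pieces. These cuts are used only in the analysis.

### C.1. Comparing Empirical Chains

The following Rao–Blackwell identity underlies the comparison of estimators by Grünewälder & Obermayer (2011).

**Lemma 5.** *Take $P$ independent Markov walks from a fixed source to the sinks of a finite acyclic directed multigraph. Let $\phi$ be a function of a walk. Its expectation under the empirical transition frequencies equals $\mathbb E[\overline{\mathbb E}[\phi]\mid\text{edge counts}]$.*

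*Proof.* Let $n_e$ and $n_v$ be the counts of edges and of non-sink vertices. All ordered samples with these counts are equally likely. Assigning walks to outgoing edges in topological order shows that there are $\prod_vn_v!/\prod_en_e!$ such samples. The proportion whose first walk is a given $\omega$ is therefore $\prod_{e\in\omega}n_e/n_{\mathrm{tail}(e)}$, which is the empirical probability of $\omega$. □

Apply this lemma to the graph of cells, with a source added before look 0. By Jensen's inequality, **Lemma 2 also holds with $\widehat{\mathbb E}$ in place of $\overline{\mathbb E}$.**

### C.2. Random Anchors

Fix $a\in\{1,2\}$ and omit this superscript. For a cell $(h,x)$ with $h<H$, put

$$\mu=\mathbb E[W_{h+1}|X_h=x]=W_h(x)+b_h(x).$$

Make this cell an *anchor* with probability $\lambda=b_h(x)/\mu$, where $0/0=0$. These choices are independent of each other and of the data. All cells at level $H$ are anchors.

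Let $\mathcal A$ be the set of anchors, and let $\sigma(h)$ be the first level $s\ge h$ at which a path visits one. A *segment* runs from one anchor to the next. For an anchor $v$ at level $h<H$, the noise of the outgoing segment is $\sum_{h\le s<\sigma(h+1)}D_s$. Given $\mathcal A$, this noise has mean zero, and we call its variance $\varsigma_v$.

**Lemma 6.** *Averaging over the path and the anchors,*

$$F_h(x)\triangleq\mathbb E\Big[\sum_{h\le s<\sigma(h)}D_s^2\,\Big|\,X_h=x\Big]\le KW_h(x),\qquad\mathbb E\sum_{v}\varsigma_v\le2KM,$$

*where the last sum is over the anchors below level $H$.*

*Proof.* We show by backward induction that $F_h\le W_h(K-W_h)$, starting from $F_H=0$. The induction hypothesis gives

$$\mathbb E[D_h^2+F_{h+1}|X_h=x]\le\mathbb E[(W_{h+1}-\mu)^2+W_{h+1}(K-W_{h+1})|X_h=x]=\mu(K-\mu).$$

Multiplying by $1-\lambda$ yields $F_h\le W_h(K-\mu)\le W_h(K-W_h)$. Multiplying by $\lambda$ instead shows, by orthogonality of martingale differences, that the cell contributes at most $Kb_h(x)\le Kc_h$ to $\mathbb E\sum_v\varsigma_v$. Finally, $\sum_hMc_h\le2M$. □

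Split $\mathbb 1_{\alpha=a}g_\pi=g'_{\pi,\mathcal A}+g''_{\pi,\mathcal A}$, where $g'$ contains the terms $\tau\le h<\sigma(\tau)$ and $g''$ contains the rest. Let $\bar g'_\pi$ be the average of $g'_{\pi,\mathcal A}$ over $\mathcal A$. It has mean zero. Telescoping and Lemma 6 give, respectively,

$$|\bar g'_\pi|\le K+2\le3K,\qquad\mathbb E[(\bar g'_\pi)^2]\le K\,\mathbb E[\mathbb 1_{\alpha=a}W_\tau]\le K\rho_\pi.\tag{4}$$

### C.3. Upper Bound on the Later Segments

The next lemma uses the tracking analysis of online gradient descent (Zinkevich, 2003; Hall & Willett, 2013). Deriving maximal inequalities from regret bounds follows Rakhlin & Sridharan (2017).

**Lemma 7.** *Averaging over the data and the anchors, $\mathbb E\max_\pi\big(-\widehat{\mathbb E}[g''_{\pi,\mathcal A}]\big)\le2\sqrt{KM/P}$.*

*Proof.* Fix $\mathcal A$. View a path as a Markov walk whose vertices are the source and the anchors, and whose edges are entire segments. Let $\widehat{\mathbb E}^{\mathcal A}$ denote expectation under its empirical frequencies.

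Segment counts determine cell transition counts. By Lemma 5, $\widehat{\mathbb E}[\phi]$ is therefore the conditional expectation of $\widehat{\mathbb E}^{\mathcal A}[\phi]$ given the latter counts. By Jensen's inequality, it suffices to prove the bound for $\widehat{\mathbb E}^{\mathcal A}$.

The empirical walk visits a vertex $v$ with probability $f_v=n_v/P$ and uses an edge $e$ with probability $f_e=n_e/P$. Sums over $v$ below run over visited anchors below level $H$. Let $z_v$ be minus the average noise of the sampled segments leaving $v$. Let $u_v$ be the empirical walk's probability, given a visit to $v$, that $\pi$ has stopped with decision $d_a$ at or before $v$. Then

$$-\widehat{\mathbb E}^{\mathcal A}[g''_{\pi,\mathcal A}]=\sum_vf_vu_vz_v .$$

Set $u=w^+=0$ at the source. For $\eta>0$, define recursively

$$u_v^-=\sum_{e:v'\to v}\frac{f_e}{f_v}u_{v'},\qquad w_v=\sum_{e:v'\to v}\frac{f_e}{f_v}w^+_{v'},\qquad w_v^+=\operatorname{clip}_{[0,1]}(w_v+\eta z_v).$$

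Note that $w$ does not depend on $\pi$. The quantity $f_v(u_v-u_v^-)$ is the empirical probability that $\alpha=a$ and $v$ is the first anchor at or after $\tau$. These quantities are nonnegative and sum to at most 1. Consequently,

$$\sum_vf_v(w_v-u_v)^2\overset{(1)}\le2+\sum_vf_v(w_v-u_v^-)^2\overset{(2)}\le2+\sum_vf_v(w_v^+-u_v)^2 .$$

Step (1) uses $u,u^-,w\in[0,1]$. Step (2) applies Jensen's inequality to the incoming edges and then groups the edges by their tails.

Clipping gives $(w_v^+-u_v)^2\le(w_v-u_v)^2+2\eta z_v(w_v-u_v)+\eta^2z_v^2$. Combining the two inequalities, every $\pi$ satisfies

$$\sum_vf_vu_vz_v\le\sum_vf_vw_vz_v+\frac1\eta+\frac\eta2\sum_vf_vz_v^2 .$$

Now reveal the outgoing segments one vertex at a time, in order of level. Both $n_v$ and $w_v$ are known before $v$ is processed. By the Markov property, its $n_v$ outgoing segments are then i.i.d. Hence, given $\mathcal A$, we have $\mathbb E[f_vw_vz_v]=0$ and $\mathbb E[f_vz_v^2]\le\varsigma_v/P$, with unvisited anchors contributing zero.

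By Lemma 6, the right side has expectation at most $1/\eta+\eta KM/P$. Take $\eta=\sqrt{P/(KM)}$. □

### C.4. Combining the Bounds

Since $\hat\pi$ is optimal for the empirical chain, (2) gives $\widehat{\mathbb E}[r_{\hat\pi}+g_{\hat\pi}]\le\widehat{\mathbb E}[g_{\pi^*}]$. Restoring the superscript $a$,

$$\rho_{\hat\pi}\le\widehat{\mathbb E}[g_{\pi^*}]+\Big(\widehat{\mathbb E}[\rho_{\hat\pi}-r_{\hat\pi}]-\sum_{a=1}^2\widehat{\mathbb E}[\bar g'^{\,a}_{\hat\pi}]\Big)-\sum_{a=1}^2\mathbb E_{\mathcal A}\widehat{\mathbb E}[g''^{\,a}_{\hat\pi,\mathcal A}].$$

The first term has mean zero by Lemmas 1 and 5. To each of the three terms in parentheses, apply Lemma 2 with $B=3K$, $\gamma=1/8$ and at most $3^{MH}$ tables. Its conditions follow from (4) and $0\le r_\pi\le2K$. Lemma 7 bounds the last sum. We obtain

$$\frac58\,\mathbb E[\rho_{\hat\pi}]\le72\log3\cdot\frac{KMH}P+4\sqrt{\frac{KM}P}.$$

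Lemma 1 now gives the first claim of Theorem 3. The stated stride has $H\le3\sqrt{P/(KM)}$ and $c(\Delta-1)\le\sqrt{KM/P}$, which gives the second. □

## D. Proof of Theorem 4

Let $\delta=C_1K\log P/P$, where $C_1\ge2$ is a large absolute constant. If $\delta\ge1$, take $d_2$ at once. Otherwise use the stride $\Delta=\lceil N\sqrt\delta\rceil$. Then $H\le3/\sqrt\delta\le3P$ and $c(\Delta-1)\le\sqrt\delta$.

Write $\Psi(x,y)=(\sqrt x-\sqrt y)^2$. By Cauchy–Schwarz, for any positive measure,

$$\Psi\Big(\int x,\int y\Big)\le\int\Psi(x,y).\tag{5}$$

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of indicators with shatter coefficient $\mathbb S$, with probability at least $1-2\beta$, every $\phi$ in the class satisfies

$$(\overline{\mathbb E}\phi-\mathbb E\phi)^2\le4\max\{\overline{\mathbb E}\phi,\mathbb E\phi\}\,\frac{\log\mathbb S(2P)+\log(4/\beta)}P .$$

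Rectangles have $\mathbb S(2P)\le(2P+1)^4$. A union bound over pairs of levels thus gives an event of probability at least $1-1/P$ on which

$$\Psi(\overline{\mathbb E}\phi,\mathbb E\phi)\le\frac\delta{3K}\quad\text{for all }\phi=\mathbb 1\{X_s\in I,X_t\in I'\},\tag{6}$$

where $0\le s\le t\le H$ and $I,I'$ are intervals.

### D.1. The Algorithm

A *candidate* consists of non-decreasing functions $U_h^1:\mathbb R\to[0,K]$ and non-increasing functions $U_h^2:\mathbb R\to[0,1]$, for $h<H$. In this appendix, $b$ and $W$ refer to a candidate:

$$b_h=\min\{U_h^1,U_h^2,c_h\},\qquad W_h^a=U_h^a-b_h,\qquad W_H^a=\ell_a .$$

Then $W_h^1$ is non-decreasing, $W_h^2$ is non-increasing, and the superlevel sets of $b_h$ are intervals. Define $r_\pi\ge0$ and $g_\pi$ from these functions as in Appendix A. The algebraic identity (2) still holds.

The candidate's table takes $d_1$ where $W_h^1=0$, takes $d_2$ where $W_h^2=0<W_h^1$, and otherwise continues. It always stops by look $H-1$ and has $r_\pi=0$. It is a *threshold table*: at each look, it takes $d_1$ on a lower set and $d_2$ on an upper set.

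The quantities of Appendix A arise from the *true candidate* $U_h^a=\mathbb E[W_{h+1}^a|X_h]$. These functions are monotone by backward induction and Assumption 2, and we extend them monotonically to $\mathbb R$. In particular, $\pi^*$ can be taken to be a threshold table.

We test multi-step Bellman equations against intervals, in the spirit of Zanette & Wainwright (2022). For $a\in\{1,2\}$, $s<t\le H$ and a weight function $k\ge0$, let

$$\phi=k(X_s)W_t^a(X_t),\qquad\psi=k(X_s)\Big(W_s^a(X_s)+\sum_{s\le h<t}b_h(X_h)\Big).$$

A candidate is *accepted* if $\Psi(\overline{\mathbb E}\phi,\overline{\mathbb E}\psi)\le4\delta$ whenever $k$ is the indicator of an interval. The algorithm returns the table of an accepted candidate, or takes $d_2$ at once if there is none. Acceptance depends only on the values at sample points, so one may choose the lexicographically first accepted values and extend them as step functions.

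**Lemma 8.** *On event (6), the true candidate is accepted. Moreover, every accepted candidate satisfies $\Psi(\mathbb E\phi,\mathbb E\psi)\le16\delta$ whenever $k=k_1-k_2\ge0$, with $k_1,k_2:\mathbb R\to[0,1]$ monotone in the same direction.*

*Proof.* First let $k$ be an interval indicator. Integrating over superlevel sets writes each of $\phi$ and $\psi$ as a mixture of rectangle indicators, of total weight at most $K+2\le3K$. By (5) and (6), both $\Psi(\overline{\mathbb E}\phi,\mathbb E\phi)$ and $\Psi(\overline{\mathbb E}\psi,\mathbb E\psi)$ are at most $\delta$. The true candidate has $\mathbb E\phi=\mathbb E\psi$, so the triangle inequality for $\sqrt\Psi$ proves both claims for intervals.

In general, $k(x)=\int_0^1\mathbb 1\{k_2(x)\le y<k_1(x)\}\,\mathrm dy$. Each integrand is an interval indicator, so (5) applies again. □

### D.2. Upper Bound on $|\mathbb E[g_\pi]|$

Adding the errors of all single steps would lose a power of $H$. The next lemma instead reaches the last level in logarithmically many steps. Expectations in this subsection are over a new path, with the data fixed.

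**Lemma 9.** *On event (6), every accepted candidate and every threshold table $\pi$ satisfy*

$$|\mathbb E[g_\pi]|\le\mathbb E[r_\pi]+C\sqrt\delta\log P .$$

*Proof.* Let $J=\lceil\log_2H\rceil$ and define

$$\tau_j=\min\{H-1,\,2^j\lceil\tau/2^j\rceil\}\quad(0\le j\le J),\qquad\tau_{J+1}=H.$$

For $j\le J$, the time $\tau_j$ has at most $H/2^j+2\le5H/2^j$ possible values, and it determines $\tau_{j+1}$. Fix $a$ and put

$$A_j=\mathbb E[\mathbb 1_{\alpha=a}W^a_{\tau_j}],\qquad B_j=\mathbb E\Big[\mathbb 1_{\alpha=a}\sum_{\tau_j\le h<\tau_{j+1}}b_h\Big].$$

We have $B_j\le3\cdot2^j/H$. For $j<J$, this follows from $\tau_{j+1}-\tau_j\le2^j$ and $c\Delta H\le3$. For $j=J$, it follows from $\sum_hc_h\le2$.

For $s'\le s\le H-1$, the indicator of $\{\tau\le s',\alpha=a\}$ is coordinatewise monotone in $(X_0,\dots,X_s)$. It is non-increasing if $a=1$ and non-decreasing if $a=2$. The reversed chain has stochastically non-decreasing transitions. Integrating out $X_0,X_1,\dots$ in turn therefore shows that $\Pr(\tau\le s',\alpha=a\,|\,X_s=x)$ has the same monotonicity in $x$.

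For each possible value $s$ of $\tau_j$, the event $\{\tau_j=s\}$ has the form $\{s'<\tau\le s\}$. Lemma 8 thus applies to $k(x)=\Pr(\tau_j=s,\alpha=a\,|\,X_s=x)$, with $t$ the corresponding value of $\tau_{j+1}$. (The case $t=s$ is trivial.) By the Markov property, summing $\mathbb E\phi$ and $\mathbb E\psi$ over $s$ gives $A_{j+1}$ and $A_j+B_j$. Equation 5 then yields

$$\Psi(A_{j+1},A_j+B_j)\le\delta_j\triangleq80\,\delta H/2^j .$$

In particular, $\sqrt{A_{j+1}}\le\sqrt{A_j}+\sqrt{B_j}+\sqrt{\delta_j}$. Summing the geometric series bounds both $\sqrt{A_{j+1}}$ and $\sqrt{A_j+B_j}$ by $\sqrt{A_0}+C\sqrt{2^j/H}+C\sqrt{\delta H}$. Therefore

$$\begin{aligned}|\mathbb E[\mathbb 1_{\alpha=a}g_\pi]|&\overset{(1)}\le\sum_{j=0}^J|A_{j+1}-A_j-B_j|\le\sum_{j=0}^J\sqrt{\delta_j}\big(\sqrt{A_{j+1}}+\sqrt{A_j+B_j}\big)\\&\le C\big(\sqrt{\delta HA_0}+(J+1)\sqrt\delta+\delta H\big)\overset{(2)}\le A_0+C\sqrt\delta\log P .\end{aligned}$$

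Step (1) is telescoping. Step (2) uses the arithmetic–geometric mean inequality, $\delta H\le3\sqrt\delta$ and $J+1=O(\log P)$. Sum over $a$, noting that the two values of $A_0$ add up to $\mathbb E[W_\tau^\alpha]\le\mathbb E[r_\pi]$. □

### D.3. Combining the Bounds

On event (6), apply (2) and Lemma 9 with the chosen candidate. Since $r_{\hat\pi}=0$, we obtain

$$R(\hat\pi)\le\mathbb E\sum_hb_h+C\sqrt\delta\log P,\qquad R(\pi^*)\ge\mathbb E\sum_hb_h-C\sqrt\delta\log P .$$

Lemma 1 gives $\mathcal E(\pi^*)\le c(\Delta-1)\le\sqrt\delta$, so $\mathcal E(\hat\pi)\le C\sqrt\delta\log P$ on this event. Its complement adds at most $(K+1)/P\le C\sqrt\delta$ to the expected excess risk. Substituting the value of $\delta$ proves Theorem 4. □
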